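# A Short Proof of the Non-Parametric Convergence Rates of Maximum Likelihood Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the non-parametric convergence theorem of Suzuki, Sugiyama, and Tanaka for the Maximum Likelihood Mutual Information (MLMI) estimator. We keep their three standing assumptions: a bounded density ratio, uniformly bounded non-negative basis functions with means bounded away from zero, and bracketing entropy of exponent $0<\gamma<2$. The Hellinger rate $n^{-1/(2+\gamma)}$, up to approximation error, follows from one Cauchy–Schwarz inequality and one chaining argument with neither truncation nor peeling. The model may be misspecified and sample-dependent, and the original two-sided condition on the best approximation is not needed. If the feasible functions are also bounded away from zero, the same tools bound the stochastic error of the mutual information estimate by $O_p(n^{-1/2})$.

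## I. INTRODUCTION

The mutual information (MI) of a pair $(X,Y)$ with joint density $p_{XY}$ and marginal densities $p_X,p_Y$ is

$$I(X,Y):=\iint p_{XY}(x,y)\log w(x,y)\,dx\,dy,\qquad w(x,y):=\frac{p_{XY}(x,y)}{p_X(x)p_Y(y)}.$$

An estimate of the ratio $w$ therefore yields an estimate of MI. MLMI [1], [2] fits $w$ by maximum likelihood over non-negative combinations of basis functions. We take the main theorem of [1] to be its Theorem 4, the non-parametric rate at which this fit approaches $w$. Its companions, Theorem 5 and Corollary 2, concern the resulting MI estimate. The parametric and model-selection results of [1] are not treated here.

This paper proves all three non-parametric statements, in stronger forms, without quoting any result of empirical process theory. Two observations make the proof short. First, the Cauchy–Schwarz inequality splits the optimality condition of MLMI into a bounded function of the estimate and a bounded function of its competitor. This takes care of misspecification. Second, a decreasing chain of upper brackets has non-positive increments, and these need no truncation in an upper-tail bound. This takes care of the sampling error, including that of the $U$-statistic in the normalization constraint.

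## II. THE MI ESTIMATOR

This section recalls the estimator of [1].

*Formulation:* Let $P$ and $Q$ be the distributions with densities $p_{XY}$ and $p_Xp_Y$. Set $w=0$ where $p_{XY}=0$, so that $dP=w\,dQ$. Write $\mu f$ for $\int f\,d\mu$, and $t_+$ for $\max(t,0)$. From $n\ge2$ independent draws $(x_i,y_i)$ from $P$, form

$$P_nf:=\frac1n\sum_{i=1}^nf(x_i,y_i),\qquad Q_nf:=\frac1{n(n-1)}\sum_{i\ne j}f(x_i,y_j).$$

Put $I(g):=P\log g$ and $\hat I(g):=P_n\log g$. In particular, $I(w)=I(X,Y)$.

*Maximum Likelihood Fit:* Fix a family $\mathcal F$ of measurable basis functions. The subfamily $\mathcal F_n\subset\mathcal F$ used for estimation may depend on the sample in any way. Let $\mathcal G$ and $\mathcal G_n$ be the cones of finite non-negative combinations of $\mathcal F$ and $\mathcal F_n$, and let

$$\mathcal G^M:=\{g\in\mathcal G\mid\|g\|_\infty\le M\},\qquad\hat{\mathcal G}_n:=\{g\in\mathcal G_n\mid Q_ng=1\}.$$

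The MLMI solution and the best feasible approximation are

$$\hat g_n\in\arg\max_{g\in\hat{\mathcal G}_n}\hat I(g),\qquad g_n^*\in\arg\max_{g\in\hat{\mathcal G}_n}I(g),$$

and the MI estimate is $\hat I(\hat g_n)$. As in [1], these maximizers are assumed to exist. We do not need uniqueness, but we understand a solution to satisfy $\hat I(\hat g_n)>-\infty$. The remark after the proof of Theorem 1 shows that this convention loses no case covered by [1].

## III. RATES OF CONVERGENCE

For non-negative functions, define the generalized Hellinger distance and its abbreviation by

$$h_Q(g,g'):=\|\sqrt g-\sqrt{g'}\|_{L_2(Q)},\qquad h(g):=h_Q(g,w).$$

An $r$-bracket is the set of functions lying pointwise between two measurable functions $l\le u$ whose distance is at most $r$. The least number of $r$-brackets covering a class $\mathcal H$, for a distance $\rho$, is $N_{[]}(r,\mathcal H,\rho)$. The standing assumptions are those of [1].

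1. The ratio satisfies $w\le\eta$ for some $\eta<\infty$.
2. For some $\epsilon,\xi>0$, every $\varphi\in\mathcal F$ satisfies $0\le\varphi\le\xi$ and $Q\varphi\ge\epsilon$.
3. For some $0<\gamma<2$ and $K>0$, we have $\log N_{[]}(r,\mathcal G^M,h_Q)\le K(\sqrt M/r)^\gamma$ for all $r,M>0$.

Where measurability is in question, $O_p$ refers to outer probability.

**Theorem 1:** Under Assumptions 1–3, for every fixed $\kappa>2$,

$$h_Q(\hat g_n,w)^2\le\kappa\inf_{g\in\mathcal G_n}h_Q(g,w)^2+O_p\big(n^{-\frac2{2+\gamma}}\big).\tag{1}$$

In particular,

$$h_Q(\hat g_n,w)=O_p\big(n^{-\frac1{2+\gamma}}+h_Q(g_n^*,w)\big).\tag{2}$$

Theorem 4 of [1] asserts (2) under the additional hypothesis that $c_0\le w/g_n^*\le c_1$ with probability tending to one.

**Theorem 2:** Suppose that Assumptions 1–3 hold and that, for a fixed $\delta>0$, every $g\in\hat{\mathcal G}_n$ satisfies $g\ge\delta$. Then $\hat I(\hat g_n)-I(g_n^*)=O_p(n^{-1/2})$, and hence

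$$|\hat I(\hat g_n)-I(w)|=|I(g_n^*)-I(w)|+O_p(n^{-1/2}).$$

**Corollary 1:** Under the hypotheses of Theorem 2, if $w\in\mathcal G_n$ for all large $n$, then $|\hat I(\hat g_n)-I(w)|=O_p(n^{-1/2})$.

These are Theorem 5 and Corollary 2 of [1], with $n^{-1/2}$ in place of the larger $n^{-1/(2+\gamma)}$.

## IV. PROOFS

We derive an inequality from the optimality of $\hat g_n$, prove a uniform bound on sampling errors, and then combine the two.

*A Basic Inequality:* For $s\ge0$, let

$$a(s):=\frac4{1+s^2}-2,\qquad b(s):=(2-s)_+^2-1.$$

Both functions are bounded, non-increasing, and $4$-Lipschitz, and both vanish at $s=1$. For a function $g\ge0$, put $a_g:=a(\sqrt{g/w})$ and $b_g:=b(\sqrt{g/w})$ where $w>0$, and $a_g=b_g=0$ elsewhere.

**Lemma 1:** Under Assumption 2, almost surely every $g\in\mathcal G_n$ satisfies

$$h(\hat g_n)^2\le2h(g)^2+(P_n-P)(b_g-a_{\hat g_n})+(Q_n-Q)(g-\hat g_n).$$

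*Proof:* For $v>0$, the function $(\hat g_n+vg)/(1+vQ_ng)$ is feasible. Hence $P_n\log(1+vg/\hat g_n)\le\log(1+vQ_ng)$. Dividing by $v$ and letting $v\downarrow0$ gives

$$P_n(g/\hat g_n)\le Q_ng.$$

For $s\ge0$ and $t>0$, the Cauchy–Schwarz inequality gives

$$4\le\big(s+(2-s)_+\big)^2\le(t^2+1)\Big(\frac{s^2}{t^2}+(2-s)_+^2\Big),\tag{3}$$

so $a(t)-b(s)\le s^2/t^2-1$. Almost surely, $w$ and $\hat g_n$ are positive at all points $(x_i,y_i)$. Take $s=\sqrt{g/w}$ and $t=\sqrt{\hat g_n/w}$ at these points and average. Since $Q_n\hat g_n=1$, we obtain

$$0\le P_n(b_g-a_{\hat g_n})+Q_n(g-\hat g_n).\tag{4}$$

For the population version, note that for all $s,t\ge0$,

$$a(t)+t^2-1=\frac{(1-t^2)^2}{1+t^2}\ge(1-t)^2,\qquad b(s)+s^2-1\le(2-s)^2+s^2-2=2(1-s)^2.$$

Make the same substitutions and multiply by $w$:

$$wa_{\hat g_n}+\hat g_n-w\ge(\sqrt{\hat g_n}-\sqrt w)^2,\qquad wb_g+g-w\le2(\sqrt g-\sqrt w)^2.$$

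Both inequalities also hold where $w=0$. Integrating with respect to $Q$ and subtracting gives

$$h(\hat g_n)^2-2h(g)^2\le-P(b_g-a_{\hat g_n})-Q(g-\hat g_n).$$

Adding (4) proves the lemma. ∎

*Chaining from Above:* In the next two lemmas, $(\mu_n,\mu)$ is either $(P_n,P)$ or $(Q_n,Q)$. The first lemma requires only an upper bound on $\lambda d$, which is what will make truncation unnecessary.

**Lemma 2:** Let $\lambda>0$, and let $\mathcal D$ be a non-random finite set of bounded measurable functions $d$ with $\lambda d\le1$. Then

$$Z:=\max_{d\in\mathcal D}\big[(\mu_n-\mu)d-\lambda\mu d^2\big]_+\quad\text{satisfies}\quad\mathbb EZ\le\frac{3\log(1+|\mathcal D|)}{n\lambda}.$$

*Proof:* Let $m:=\lfloor n/2\rfloor\ge n/3$. For each permutation $\pi$ of $\{1,\dots,n\}$, the points $(x_{\pi(2i-1)},y_{\pi(2i)})$, $i\le m$, are independent with law $Q$. The average over $\pi$ of their empirical measures is $Q_n$. The same holds for $P$ and $P_n$ with the points $(x_{\pi(i)},y_{\pi(i)})$, $i\le m$.

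By convexity of the exponential, and since $e^z\le1+z+z^2$ for all $z\le1$,

$$\mathbb Ee^{m\lambda\mu_nd}\le(\mu e^{\lambda d})^m\le\exp(m\lambda\mu d+m\lambda^2\mu d^2).$$

Bounding the maximum by a sum gives $e^{m\lambda\mathbb EZ}\le\mathbb Ee^{m\lambda Z}\le1+|\mathcal D|$. ∎

**Lemma 3:** Let $\mathcal H$ be a fixed, uniformly bounded class of measurable functions. Suppose that $\log N_{[]}(r,\mathcal H,L_2(\mu))\le Ar^{-\gamma}$ for $0<r\le1$, where $0<\gamma<2$. Then, for every fixed $\theta>0$,

$$\sup_{f\in\mathcal H}\big[|(\mu_n-\mu)f|-\theta\mu f^2\big]_+=O_p\big(n^{-\frac2{2+\gamma}}\big),\tag{5}$$

$$\sup_{f\in\mathcal H}|(\mu_n-\mu)f|=O_p(n^{-1/2}).\tag{6}$$

*Proof:* After rescaling and adjoining $-\mathcal H$, which changes only $A$ and $\theta$, we may assume $|f|\le1$ and bound $(\mu_n-\mu)f$ from above. Below, $C$ denotes constants depending only on $A$ and $\gamma$. For $\lambda\in[n^{-1/2},1]$ and $k\ge0$, set

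$$r_k:=2^{-k}(n\lambda^2)^{-\frac1{2+\gamma}}\le1,\qquad\lambda_k:=n^{-1/2}r_k^{-1-\gamma/2}.$$

Then $\lambda_0=\lambda$ and

$$\frac{r_k^{-\gamma}}{n\lambda_k}=\lambda_kr_k^2=2^{-k(1-\gamma/2)}\lambda r_0^2.\tag{7}$$

For each $k$, fix a minimal cover by $r_k$-brackets with upper ends at most $1$. Given $f\in\mathcal H$, choose a bracket containing it at every level, and let $u_k$ be the pointwise minimum of the upper ends chosen at levels $0,\dots,k$. Then

$$1\ge u_0\ge u_1\ge\dots\ge f,\qquad\|u_k-f\|_{L_2(\mu)}\le r_k.$$

Put $d_0:=u_0$ and $d_k:=u_k-u_{k-1}$ for $k\ge1$. We have $\mu d_0^2\le2\mu f^2+2r_0^2$. For $k\ge1$, we have $|d_k|\le u_{k-1}-f$, so $\mu d_k^2\le4r_k^2$. As $f$ varies, $d_k$ ranges over a finite set $\mathcal D_k$ with

$$\log(1+|\mathcal D_k|)\le\log2+A\sum_{j\le k}r_j^{-\gamma}\le Cr_k^{-\gamma}.$$

Lemma 2 applies to $\mathcal D_k$ with parameter $\lambda_k$. Indeed, $\lambda_0d_0\le1$, and for $k\ge1$ we have $\lambda_kd_k\le0$, however large $\lambda_k$ is. By (7), the resulting variable $Z_k$ has $\mathbb EZ_k\le C\lambda_kr_k^2$.

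For every $J$, the inequality $f\le u_J$ gives

$$(\mu_n-\mu)f\le(\mu_n-\mu)u_J+\mu(u_J-f)\le\sum_{k=0}^J(Z_k+\lambda_k\mu d_k^2)+r_J.$$

Letting $J\to\infty$, we obtain, simultaneously for all $f\in\mathcal H$,

$$(\mu_n-\mu)f\le2\lambda\mu f^2+W,\qquad W:=\sum_{k\ge0}(Z_k+4\lambda_kr_k^2).$$

Since $\gamma<2$, (7) is summable and $\mathbb EW\le C\lambda r_0^2$. Now apply Markov's inequality to $W$. The choice $\lambda=\min(\theta/2,1)$, admissible for large $n$, gives (5). The choice $\lambda=n^{-1/2}$, for which $r_0=1$, gives (6). ∎

*Proof of Theorem 1:* Fix $M:=4\xi/\epsilon$ and $\tau\in(0,1/2)$ with $(2+2\tau)/(1-2\tau)\le\kappa$.

We first bound the sampling errors on $\mathcal G^M$. There is a constant $L$ such that all measurable $g,g'$ with values in $[0,\max(M,\eta)]$ satisfy

$$\|a_g-a_{g'}\|_{L_2(P)},\quad\|b_g-b_{g'}\|_{L_2(P)},\quad\|g-g'\|_{L_2(Q)}\ \le\ L\,h_Q(g,g').\tag{8}$$

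The first two bounds follow from the Lipschitz property and $dP=w\,dQ$. The third follows from $g-g'=(\sqrt g+\sqrt{g'})(\sqrt g-\sqrt{g'})$.

The maps sending $g$ to $a_g$, $b_g$, $g-w$, and $g$ itself are pointwise monotone. By (8), they send Hellinger $r$-brackets, with ends clipped at $M$, to $Lr$-brackets. Assumption 3 therefore lets us apply Lemma 3 to the four images of $\mathcal G^M$.

Taking $g'=w$ in (8) shows that $Pa_g^2$, $Pb_g^2$, and $Q(g-w)^2$ are at most $L^2h(g)^2$. Thus (5), with $\theta=\tau/L^2$, gives $R_n=O_p(n^{-2/(2+\gamma)})$ such that for all $g\in\mathcal G^M$,

$$|(P_n-P)a_g|,\quad|(P_n-P)b_g|,\quad|(Q_n-Q)(g-w)|\ \le\ \tau h(g)^2+R_n.\tag{9}$$

Also, (6) gives $\Delta_n:=\sup_{g\in\mathcal G^M}|(Q_n-Q)g|=O_p(n^{-1/2})$. We work on the event $\Delta_n\le1/2$, whose probability tends to one.

Next we check that the functions of interest lie in $\mathcal G^M$. For $g=\sum_l\alpha_l\varphi_l\in\mathcal G$, Assumption 2 gives

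$$\|g\|_\infty\le\xi\sum_l\alpha_l\le(\xi/\epsilon)\,Qg,$$

so $Qg\le4$ implies $g\in\mathcal G^M$. A feasible $g$ is non-zero, so $Qg>0$ and $g/Qg\in\mathcal G^M$. Consequently,

$$|1/Qg-1|\le\Delta_n\qquad(g\in\hat{\mathcal G}_n).\tag{10}$$

This gives $Qg\le2$, and hence $\hat{\mathcal G}_n\subset\mathcal G^M$. Since $0\in\mathcal G_n$ and $h(0)=1$, the infimum in (1) may be restricted to $g$ with $h(g)\le1$. Such a $g$ has $\sqrt{Qg}\le1+h(g)\le2$, so it too lies in $\mathcal G^M$.

Finally, insert (9), for such a $g$ and for $\hat g_n$, into Lemma 1:

$$(1-2\tau)\,h(\hat g_n)^2\le(2+2\tau)\,h(g)^2+4R_n.$$

Taking the infimum over $g$ proves (1). Since $g_n^*\in\mathcal G_n$, (2) follows. ∎

*Remark:* The last inequality was derived sample by sample, wherever $\hat I(\hat g_n)>-\infty$. If the maximum is $-\infty$ for some sample, every feasible function attains it. The uniqueness assumed in [1] then forces $\hat g_n=g_n^*$, and the bound (2) is trivial for that sample. Under the hypotheses of Theorem 2, this case cannot occur.

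*Proof of Theorem 2:* The function $z\mapsto\log\max(z,\delta)$ is monotone, $(1/\delta)$-Lipschitz, and bounded on $[0,M]$. By (8) and $P\le\eta Q$, Lemma 3 applies with $\mu=P$ to $\{\log\max(g,\delta)\mid g\in\mathcal G^M\}$. On the event $\Delta_n\le1/2$, this class contains $\log g$ for every feasible $g$. The numbers $\hat I(\hat g_n)$ and $I(g_n^*)$ are maxima over the same set, so (6) gives

$$|\hat I(\hat g_n)-I(g_n^*)|\le\sup_{g\in\hat{\mathcal G}_n}|(P_n-P)\log g|=O_p(n^{-1/2}).$$

The second assertion follows from the triangle inequality, as $I(w)$ is finite by Assumption 1. ∎

*Proof of Corollary 1:* Since $w\in\mathcal G$ and $Qw=1$, we have $w\in\mathcal G^M$ and $|Q_nw-1|\le\Delta_n$. On the event $\Delta_n\le1/2$, the function $w/Q_nw$ is feasible. The optimality of $g_n^*$ and Jensen's inequality give

$$-\log Q_nw\le I(g_n^*)-I(w)=P\log(g_n^*/w)\le\log Qg_n^*.$$

The left side is at least $-\Delta_n$. By (10), the right side is at most $-\log(1-\Delta_n)\le2\Delta_n$. Theorem 2 completes the proof. ∎

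## V. RELATION TO EXISTING PROOFS

The theorems of [1] are stated there without proofs. We therefore compare with the closest complete arguments known to us, and identify the ideas we have borrowed.

*Two-Sample Density Ratio Estimation:* Sugiyama et al. [3] analyze the two-sample counterpart of MLMI. Nguyen, Wainwright, and Jordan [4, Theorem 2] prove the Hellinger rate $n^{-1/(2+\gamma)}$ for a related estimator, with two independent samples and a model containing the true ratio. For models bounded above and away from zero, they also obtain the rate $n^{-1/2}$ for the divergence. Our Theorem 2 carries their comparison of maxima over to MLMI.

The Hellinger analysis in [4] applies empirical process bounds from [5] to $\log((g+w)/(2w))$. Those bounds rest on Bernstein's inequality, chaining with adaptive truncation, and peeling the model into shells. The present proof is simpler in four respects.

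- Lemma 1 involves only bounded functions, each depending on a single model element. A misspecified or random model therefore needs no extra step.
- The chain in Lemma 3 is a plain telescoping sum, with no truncation levels or stopping rule.
- The term $\theta\mu f^2$ comes from the first link of the chain and replaces peeling. Quadratic offsets are an established means of localization; see [6].
- One argument covers both $P_n$ and $Q_n$, by Hoeffding's permutation averaging [7]. Their dependence on each other plays no role.

*Maximum Likelihood over Convex Models:* The condition $P_n(g/\hat g_n)\le Q_ng$ is the usual gradient condition for mixture likelihoods [8]. The function $a_g$ is an affine image of the transform $2g/(g+w)$ used for convex models by van de Geer [5]. Patilea [9] treats misspecification with a related transform.

Baraud and Birgé [10, Section 6] show that the maximum likelihood estimator over a convex set of densities is a $\rho$-estimator, and so inherits Hellinger bounds that need no bounded likelihood ratio. Thus the dispensability of such a condition is known in ordinary density estimation. Inequality (3) gives a direct route to it that also accommodates the random normalization of MLMI. For sieves that need not be convex, Kaji [11] relaxes the bounded-ratio condition to a moment condition.

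*Chaining with Brackets:* For independent observations, the conclusions of Lemma 3 are standard [5, Chapter 5]. Nesting brackets by successive minima is also standard. It is normally followed by the adaptive truncation used by Ossiander [12]; see [13] and [14, Section 6.1]. We use instead the known fact that sums of variables of one sign are sub-Gaussian on one side [15]. We are not aware of an earlier use of this fact to remove the truncation, but we claim no priority for so elementary an observation.

## VI. CONCLUSION

Under the three standing assumptions of [1], the Hellinger rate of MLMI follows from its first-order optimality condition, inequality (3), and a decreasing chain of brackets. No condition on $w/g_n^*$ is required. When the feasible functions are also bounded away from zero, the same chain shows that the stochastic error of the MI estimate is $O_p(n^{-1/2})$.
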